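\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\psd}{\mathcal{S}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\prob}{Prob}
\DeclareMathOperator{\tr}{tr}

\title[Polytopes with Separated Vertices]{Semidefinite and Linear Extension
Complexity of Polytopes with Well-Separated Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We bound the extension complexity of an individual polytope from below using
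only the number of its vertices and their pairwise distances. If a polytope in
the unit ball has $N$ vertices at pairwise distance at least $\Delta$, then all
its semidefinite and linear extended formulations have size at least
$N^\gamma$, where $\gamma>0$ depends on $\Delta$ but not on the dimension. The
same holds for relaxations in the ball that have almost the same mean width. In
particular, the convex hull of every asymptotically good code, linear or not,
has exponential semidefinite extension complexity.

For 0/1-polytopes we obtain an exponent $\gamma$ that is polynomial in
$\Delta$. Moreover, for nearly orthogonal vertices we prove the optimal bound
$N^{1-o(1)}$.
\end{abstract}
\maketitle

\section{Introduction}

Let $\psd^k$ denote the cone of real positive semidefinite $k\times k$
matrices. The \emph{semidefinite extension complexity} $\sxc(Q)$ of a compact
convex set $Q\subseteq\R^d$ is the least $k$ such that $Q$ is an affine image
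of a set $\{x: M(x)\in\psd^k\}$ with $M$ affine. It is $\infty$ if no such $k$
exists. Allowing only diagonal matrices $M(x)$ gives the \emph{linear extension
complexity} $\xc(Q)$. A polytope $P$ with $N\ge2$ vertices satisfies
$2\le\sxc(P)\le\xc(P)\le N$, so all our lower bounds apply to linear
formulations as well.

Strong lower bounds have mostly been obtained in two ways. The first exploits
the combinatorics of a particular polytope; see, e.g., \cite{FMPTW,LRS,KL,PP}.
The second is counting, introduced by Rothvo\ss~\cite{Ro} and extended to the
semidefinite case by Bri\"et, Dadush \& Pokutta~\cite{BDP}. Averkov, Kaibel \&
Weltge~\cite{AKW} turned counting into a geometric criterion: a large bounded
family of polytopes that are far apart in the Hausdorff distance has a member
of large extension complexity. Their criterion needs only a cardinality and a
distance, but it does not tell which member is hard.

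We show that the same two data suffice for a single polytope, if they are taken
from its vertex set. Let $\ball^d$ be the Euclidean unit ball and $g$ a
standard Gaussian vector in $\R^d$. The \emph{Gaussian mean width} of a compact
set $S$ is $w(S):=\E\max_{x\in S}\ip gx$.

\begin{thm}\label{thmMain}
For every $\Delta\in(0,1]$ there is $\gamma>0$ with the following property. Let
$d$ be arbitrary and let $V\subseteq\ball^d$ be a set of $N\ge2$ points, at
most $N^\gamma$ of which lie in any closed ball of radius $\Delta$. Then
\[
 \sxc(\conv(V))\ge N^\gamma .
\]
More generally, $\sxc(Q)\ge N^\gamma$ holds for every compact convex set $Q$
with $V\subseteq Q\subseteq\ball^d$ and $w(Q)\le(1+\gamma)w(V)$.
\end{thm}

No integrality, symmetry or randomness is assumed. Theorem~\ref{thmMain} is
therefore also a structure theorem for polytopes with small formulations.
Whenever $\sxc(P)=N^{o(1)}$, the smallest distance between vertices of $P$ is a
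vanishing fraction of its diameter, in every Euclidean norm.

The exponent $\gamma$ produced by the general proof is very small. For
0/1-polytopes, a separate argument gives a polynomial dependence on the
distance.

\begin{thm}\label{thmZeroOne}
There is a constant $C$ such that $\sxc(\conv(V))\ge N^{(\delta/2)^C}$ for
every $\delta\in(0,1]$ and every set $V\subseteq\{0,1\}^d$ of $N\ge2$ points
with pairwise Hamming distances at least $\delta d$.
\end{thm}

If the vertices are nearly orthogonal, then listing them is essentially the
best formulation.

\begin{thm}\label{thmOrth}
Let $\eps\in(0,1)$ and let $N$ be sufficiently large in terms of $\eps$. If $V$
is a set of $N$ unit vectors with $|\ip uv|\le(\ln\ln N)^{-20/\eps}$ for all
distinct $u,v\in V$, then $\sxc(\conv(V))\ge N^{1-\eps}$.
\end{thm}

For example, almost all 0/1-polytopes in $\R^d$ with $N\le\exp(d^{0.99})$
vertices have semidefinite extension complexity $N^{1-o(1)}$; see
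Corollary~\ref{corRandom}. For this family, the bound of~\cite{AKW} is at most
$N^{1/4}$.

The closest earlier work is the following. Pelleriti \& Pokutta~\cite{PP}
recently found explicit 0/1-polytopes with semidefinite extension complexity
$2^{\Omega(d)}$. They build on Kothari \& Lin~\cite{KL}, who sharpened the
method of Lee, Raghavendra \& Steurer~\cite{LRS}. The criterion in~\cite{PP}
requires solutions and inequalities to be encoded by strings that are exactly
$k$-wise uniform, and these encodings are constructed for each application.
Kwan, Sauermann \& Zhao~\cite{KSZ} constructed polytopes of dimension
$N^{o(1)}$ with at most $N$ vertices and \emph{linear} extension complexity
$N^{1-o(1)}$. Kashyap~\cite{Ka} proved that the parity-check relaxation used in
linear programming decoding cannot be exact for good binary linear codes. By
Corollary~\ref{corCodes}, no linear or semidefinite relaxation of
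subexponential size is exact for any good code.

Besides standard facts, we use one theorem of~\cite{PP} and one lemma
of~\cite{KL}, quoted as Theorem~\ref{thmPP} and Lemma~\ref{lemKL}. In
Section~\ref{secRank} we show that a convex set is hard if it has many nearly
orthogonal points close to a common supporting hyperplane. The main work, in
Section~\ref{secMain}, is to find such points in an arbitrary separated set. We
let the objective function follow a Brownian motion and inspect the almost
optimal points. Either they contain the desired configuration, or conditioning
on the optimal point reproduces the initial situation in a smaller ball.

\subsubsection*{Notation}
We write $h_S(y):=\max_{x\in S}\ip yx$, put $w(\emptyset):=0$, and denote the
circumradius of $S$ by $r(S)$. Entropies use natural logarithms. The cube
$\{\pm1\}^n$ carries the uniform probability measure, and $\|\cdot\|_1$ and
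$\|\cdot\|_2$ are the associated norms of functions. We identify a function on
the cube with its multilinear polynomial
$p=\sum_I\hat p(I)\prod_{i\in I}z_i$. The noise operator $T_\rho$ multiplies
$\hat p(I)$ by $\rho^{|I|}$. A distribution on the cube is \emph{$k$-wise
uniform} if all its marginals on at most $k$ coordinates are uniform. For
$x\in[-1,1]^n$, the product distribution with mean $x$ has density
$\nu_x(z):=\prod_i(1+x_iz_i)$. Finally, $\iota_J:\R^d\to\R^{dJ}$ is the
isometry $x\mapsto J^{-1/2}(x,\dots,x)$.

\section{A rank bound for nearly orthogonal points}\label{secRank}

The \emph{psd rank} of a nonnegative matrix is the least $m$ for which its
entries can be written as $\tr(A_iB_j)$ with $A_i,B_j\in\psd^m$. If finitely
many affine functions $f_i$ are nonnegative on $Q$ and $v_j\in Q$, then the
matrix $(f_i(v_j))$ has psd rank at most $\sxc(Q)+1$; see~\cite{GPT}. The next
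result is the case $\rho=1/2$ of \cite[Main Theorem~1]{PP}, for polynomials of
degree one.

\begin{thm}[Pelleriti \& Pokutta]\label{thmPP}
There are absolute constants $a,a'>0$ such that the following holds. Let
$k\ge2$ be even, and let $(z_i)$ and $(y_j)$ be finite lists of points of
$\{\pm1\}^n$, repetitions allowed, whose empirical distributions are $k$-wise
uniform. Let $F_j$ be affine functions with $F_j(z_i)\in[0,1]$ for all $i,j$
and $\E_j(T_{1/4}F_j)(y_j)\le-\delta<0$. Then the psd rank $m$ of $(F_j(z_i))$
satisfies $m^2\ge a'\delta e^{ak}$.
\end{thm}

Let $p$ have degree at most $k$ and let $0<\sigma\le1$. Hypercontractivity
gives $\|p\|_2\le e^k\|p\|_1$ and $\|T_\sigma p\|_2\le\|p\|_{1+\sigma^2}$; see
\cite[Chap.~9]{OD}. With H\"older's inequality, these imply
$\|T_\sigma p\|_2\le e^{2\sigma^2k}\|p\|_1$. By Cauchy--Schwarz, every function
$\nu$ on the cube therefore satisfies
\begin{equation}\label{eqHyper}
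 |\E\,\nu p|\le e^{2\sigma^2k}
 \Bigl(\sum_{|I|\le k}\sigma^{-2|I|}\hat\nu(I)^2\Bigr)^{1/2}\|p\|_1 .
\end{equation}

We use this to replace exact uniformity in Theorem~\ref{thmPP} by a condition
on inner products. The estimate for $\nu$ below is the usual low-degree
likelihood ratio computation. It was used as evidence for hardness of
certification in~\cite{BKW}, and \cite{BR} derives linear programming bounds
from a planted distribution. The construction of the rows follows Austrin \&
H\aa stad~\cite{AH}.

\begin{lem}\label{lemCube}
There is an absolute constant $\alpha>0$ such that the following holds for
$K\ge2$ and $L$ sufficiently large in terms of $K$. Let $U$ be a finite set
with $|U|\ge e^L$, and let $x_v\in[-1,1]^n$, $v\in U$, satisfy
\[
 \|x_v\|^2\le KL\qquad\text{and}\qquad
 |\ip{x_u}{x_v}|\le\alpha L/\ln K\quad\text{for }u\ne v .
\]
Let $G\subseteq\{\pm1\}^n$ have measure at least $1-e^{-L}$, and let $F_v$ be
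affine functions with $F_v(G)\subseteq[0,1]$ and $F_v(x_v/4)\le-1$. Then
$(F_v(z))_{z\in G,v\in U}$ has psd rank at least $e^{\alpha L/\ln K}$.
\end{lem}
\begin{proof}
Put $\sigma^2:=\min\{1,a/6\}$. Choose an even $k$ between $\alpha'L/(2\ln K)$
and $\alpha'L/\ln K$, where the absolute constant $\alpha'>0$ is so small that
$k\le L/4$ and $(eKL/(\sigma^2k))^k\le e^L$ for all $K\ge2$. Let
$\alpha:=\alpha'\min\{\sigma^4/2,a/10\}$.

First, $G$ supports a $k$-wise uniform distribution. Otherwise, separation
yields a polynomial $p$ of degree at most $k$ and mean zero that is positive on
$G$. Its negative part vanishes on $G$, so
$\|p\|_1\le2e^{-L/2}\|p\|_2\le2e^{k-L/2}\|p\|_1$, a contradiction. The
distribution solves a rational linear system and can be chosen rational. It is
then the empirical distribution of a list $(z_i)$ in $G$.

Next, let $\nu:=\E_v\nu_{x_v}$, where $u$ and $v$ denote independent uniform
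elements of $U$. We have
\[
 \sum_{|I|=j}\hat\nu(I)^2\le\frac{\|\E_v x_v^{\otimes j}\|^2}{j!}
 =\frac{\E_{u,v}\ip{x_u}{x_v}^j}{j!}
 \le\frac{(\sigma^4k)^j+e^{-L}(KL)^j}{j!}.
\]
Since $\sum_{j\le k}t^j/j!\le(et/k)^k$ for $t\ge k$, the sum in \eqref{eqHyper}
is at most $e^{\sigma^2k}+1$. Hence $|\E\,\nu p|\le\Lambda\|p\|_1$ for all $p$
of degree at most $k$, where $\Lambda:=2e^{3\sigma^2k}$. By the Hahn--Banach
theorem, some function $q$ with $|q|\le\Lambda$ has the same coefficients as
$\nu$ up to degree $k$.

Add a symbol $*$ to $U$ and put $F_*:=0$. Give the pair $(v,y)$ the probability
$2^{-n}\nu_{x_v}(y)/(\Lambda|U|)$ and the pair $(*,y)$ the probability
$2^{-n}(1-q(y)/\Lambda)$. The marginal of $y$ has density $1+(\nu-q)/\Lambda$
and is thus $k$-wise uniform. The mean of $(T_{1/4}F_v)(y)=F_v(y/4)$ is at most
$-1/\Lambda$. The distributions of pairs with $k$-wise uniform second marginal
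form a rational polytope, so a rational distribution with the same two
properties exists.

Zero columns and repetitions do not increase the psd rank. Thus,
Theorem~\ref{thmPP} gives $m^2\ge a'e^{ak/2}/2$, and so
$m\ge e^{ak/5}\ge e^{\alpha L/\ln K}$ for large $L$.
\end{proof}

We need three facts on Gaussian vectors; see~\cite{BLM}. The last one is
Sudakov's inequality, applied to a maximal $\Delta$-separated subset.
\begin{itemize}
\item[(G1)] If $f$ is $\lambda$-Lipschitz and $t\ge0$, then
 $\prob(f(g)\ge\E f(g)+t)\le e^{-t^2/(2\lambda^2)}$.
\item[(G2)] Finite sets $S_1,\dots,S_n\subseteq\ball^d$ satisfy
 $w(\bigcup_iS_i)\le\max_iw(S_i)+\sqrt{2\ln n}$.
\item[(G3)] If no closed ball of radius $\Delta$ contains more than $e^\mu$
 points of a finite set $S$, then $\ln|S|\le C_0w(S)^2/\Delta^2+\mu$. Here
 $C_0\ge1$ is an absolute constant.
\end{itemize}

Fix a compact convex set $Q\subseteq\ball^d$. We call an affine function $f$
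\emph{admissible} if $\E\max_{x\in Q}(\ip gx-f(x))\le0$. Informally, the
inequality $f\ge0$ remains valid for $Q$ under a Gaussian perturbation. For a
nonempty finite set $S\subseteq Q$, let
\[
 \depth(S):=\inf\Bigl\{\max_{v\in S}f(v): f\text{ is admissible}\Bigr\}.
\]
The constant $w(Q)$ is admissible, and $w(S)\le\depth(S)\le w(Q)$.

\begin{lem}\label{lemDepth}
For every $\Delta\in(0,1]$ there is $\eta\in(0,\Delta^2]$ with the following
property. Let $c\in\ball^d$, and let $U\subseteq Q$ be finite with
$L:=\ln|U|\ge1/\eta$ and $\depth(U)<10\sqrt L$. If $\|v-c\|\ge\Delta$ and
$|\ip{u-c}{v-c}|\le\eta$ for all distinct $u,v\in U$, then
$\sxc(Q)\ge e^{\eta L}$.
\end{lem}
\begin{proof}
Let $f$ be admissible with $f\le10\sqrt L$ on $U$. For $z\in\{\pm1\}^{dJ}$ put
\[
 f_z(x):=f(x)+5\sqrt L-\ip z{\iota_J(x-c)} .
\]
Let $G$ be the set of all $z$ with $f_z\ge0$ on $Q$ and $f_z\le20\sqrt L$ on
$U$. As $J\to\infty$, the vector $\iota_J^\top z$ tends to $g$ in distribution.
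By (G1) with $\lambda=2$, the complement of $G$ has measure at most
$(1+e^L)e^{-25L/8}+o(1)$, which is less than $e^{-L}$ for large $J$.

Put $F_v(z):=f_z(v)/(20\sqrt L)$ and
$x_v:=160\Delta^{-2}\sqrt L\,\iota_J(v-c)$. Then $F_v(x_v/4)\le1-2=-1$, and
$x_v\in[-1,1]^{dJ}$ for large $J$. If $\eta$ is small enough in terms of
$\Delta$, then Lemma~\ref{lemCube} applies with $K=320^2\Delta^{-4}$. It gives
$\sxc(Q)\ge e^{\alpha L/\ln K}-1\ge e^{\eta L}$.
\end{proof}

\section{Proof of the main theorem}\label{secMain}

Let $(Y_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^d$. For a finite
set $S\subseteq\R^d$, let $X$ be the almost surely unique point of $S$
maximizing $\ip{Y_1}{\cdot}$, and let $H(s)$ be the conditional entropy of $X$
given $Y_{1-s}$. The first lemma says that, at a suitable time scale,
conditioning on $X$ does little more than add a constant drift. The tool behind
it is the F\"ollmer drift, which Eldan~\cite{El} uses to decompose measures
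into approximately Gaussian pieces.

\begin{lem}\label{lemDrift}
For every $s_1\in(0,1/2)$ there is $s\in[s_1,1/2]$ such that the following
holds for all $t\in(0,s)$. There is a vector $a=a(Y_{1-s},X)$ such that the
relative entropy of the conditional law of $Y_{1-t}$ given $(Y_{1-s},X)$ with
respect to $\mathcal N(a,(s-t)I)$ has expectation at most
\[
 \frac{s\,H(s_1)}{s_1\ln(1/(2s_1))}.
\]
\end{lem}
\begin{proof}
For a vertex $v$ of $\conv(S)$, let $p_v=p_v(s,y)>0$ be the probability that
$v$ maximizes $\ip{y+\sqrt s\,g}{\cdot}$ on $S$. Given $Y_{1-s}=y$ and $X=v$,
the vector $g':=(Y_1-Y_{1-s})/\sqrt s$ is a standard Gaussian conditioned on a
set of measure $p_v$. Its mean is $b=\sqrt s\,\nabla_y\ln p_v$, and its
relative entropy with respect to $\mathcal N(b,I)$ is $\ln(1/p_v)-\|b\|^2/2$.
Let $D(s)$ be the expectation of this nonnegative quantity.

The process $p_v(1-t,Y_t)$ is a martingale. It\^o's formula, applied to
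$\sum_vp_v\ln p_v$, gives
\[
 H'(s)=\frac12\,\E\sum_v\frac{\|\nabla_yp_v\|^2}{p_v}=\frac{\E\|b\|^2}{2s}.
\]
All integrands are bounded for $s\ge s_1$, because $\|b\|^2\le2\ln(1/p_v)$.
Thus $D(s)=H(s)-sH'(s)=-s^2(H(s)/s)'$, and
$\int_{s_1}^{1/2}\frac{D(s)}s\,\frac{ds}s\le H(s_1)/s_1$. Hence $D(s)$ obeys
the asserted bound for some $s\in[s_1,1/2]$.

Finally, $Y_{1-t}=Y_{1-s}+(s-t)g'/\sqrt s+\xi$, where $\xi$ is a centered
Gaussian with covariance $t(s-t)I/s$, independent of $(Y_{1-s},g',X)$. If $g'$
had the law $\mathcal N(b,I)$, then $Y_{1-t}$ would have the law
$\mathcal N(a,(s-t)I)$ with $a=y+(s-t)b/\sqrt s$. The data processing
inequality completes the proof.
\end{proof}

\begin{lem}\label{lemStep}
Let $\Delta$ and $\eta$ be as in Lemma~\ref{lemDepth}. For every
$\eps'\in(0,1]$ there is $\eps\in(0,1]$, depending only on $\Delta$ and
$\eps'$, with the following property. Let $S\subseteq Q$ be finite with
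$w:=w(S)\ge1/\eps$ and $\depth(S)\le(1+\eps)w$. Suppose that no closed ball of
radius $\Delta$ contains more than $e^{\eps w^2}$ points of $S$. Then
$\sxc(Q)\ge e^{\eps w^2}$, or there is $S'\subseteq S$ with
\[
 w(S')\ge\eps w,\qquad\depth(S')\le(1+\eps')w(S'),\qquad
 r(S')^2\le r(S)^2-\eta^2 .
\]
\end{lem}
\begin{proof}
Put $\theta:=(\eps'/200)^2$ and $C_1:=4C_0/\Delta^2+2$, and define $s_1$ by
$\ln(1/(2s_1))=C_1/\theta^2$. We take $\eps\le\eta\theta s_1/32$ so small that
$w\ge1/\eps$ is large in terms of these constants. Below, ``with high
probability'' and the $O$-notation refer to $w\to\infty$ with $\Delta$ and
$\eps'$ fixed, uniformly in all other data.

Choose an admissible $f$ with $\max_Sf\le(1+2\eps)w$ and let
\[
 \varphi(y):=\max_{x\in Q}\bigl(\ip yx-f(x)\bigr)+\max_Sf,\qquad
 \ell_{a,\sigma}(x):=\frac{\E\varphi(a+\sigma g)-\ip ax}{\sigma}
\]
for $a\in\R^d$ and $\sigma>0$. The function $\varphi$ is convex and
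$1$-Lipschitz, with $\varphi\ge h_S$ and $\E\varphi(g)\le(1+2\eps)w$. By
Jensen's inequality, $\ell_{a,\sigma}\ge0$ on $S$. The function
$\ell_{a,\sigma}+(f-\max_Sf)/\sigma$ is admissible, and so
\begin{equation}\label{eqDepth}
 \depth(A)\le\max_{v\in A}\ell_{a,\sigma}(v)\qquad
 \text{for all nonempty }A\subseteq S .
\end{equation}

\emph{Step 1: almost optimal points.} For $s\in[\theta s_1,1/2]$ let
\[
 Z_s:=\bigl\{v\in S:|\ip{Y_{1-s}}v-(1-s)w|\le\sqrt w\bigr\}.
\]
By (G1), $\ip{Y_1}X=h_S(Y_1)$ is within $\sqrt w/2$ of $w$ with high
probability. Since $Y_{1-s}-(1-s)Y_1$ is independent of $Y_1$, it follows that
$X\in Z_s$ with high probability.

Let $R\subseteq Z_s$ be any set determined by $Y_{1-s}$. Apply (G1) to the
independent increment $Y_1-Y_{1-s}$. With high probability, $R$ is empty or
$h_R(Y_1)=(1-s)w+\sqrt s\,w(R)+O(\sqrt w)$. If $X\in R$, then
$h_R(Y_1)=h_S(Y_1)$. Thus, with high probability,
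\begin{equation}\label{eqWidth}
 X\in R\quad\Longrightarrow\quad\tfrac34\sqrt s\,w\le w(R)\le2\sqrt s\,w .
\end{equation}

\emph{Step 2: the time scale.} Use \eqref{eqWidth} with $R=Z_{s_1}$, and apply
(G3) to $Z_{s_1}$ and to $S$. Distinguishing whether the above events of high
probability occur, we obtain
\[
 H(s_1)\le\ln2+(4C_0/\Delta^2+1)s_1w^2+o(1)\ln|S|\le C_1s_1w^2 .
\]
Fix $s$ as in Lemma~\ref{lemDrift} and put $t:=\theta s$ and $Z:=Z_t$. The
expected relative entropy in that lemma is at most $\theta^2sw^2$. Note that
$\eps\le\eta t/32$.

The function $\bar\varphi(y):=\E\varphi(y+\sqrt t\,g)$ is $1$-Lipschitz and
dominates $\varphi$. Since $\E\bar\varphi(Y_{1-t})\le(1+2\eps)w$, we have
$\bar\varphi(Y_{1-t})\le(1+t)w$ with high probability. In this event,
\begin{equation}\label{eqSlack}
 \bar\varphi(Y_{1-t})-\ip{Y_{1-t}}v\le3tw\qquad\text{for all }v\in Z .
\end{equation}

Let $c\in\ball^d$ be the circumcenter of $S$. For $v\in S$ consider the two
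caps
\[
 C_v^\pm:=\{u\in S:\pm\ip{u-c}{v-c}\ge\eta\}.
\]
As $r(S)\le1$, each $u\in C_v^\pm$ satisfies
$\|u-c\mp\eta(v-c)\|^2\le r(S)^2-\eta^2$. So every nonempty subset of a cap has
the radius required of $S'$. Let $R$ be the set of all $v\in Z$ for which both
$Z\cap C_v^+$ and $Z\cap C_v^-$ have width at most $\sqrt t\,w/4$.

\emph{Step 3: the case $\prob(X\in R)\ge1/2$.} By \eqref{eqWidth}, we can fix a
value $y$ of $Y_{1-t}$ for which $w(R)\ge\frac34\sqrt t\,w$ and \eqref{eqSlack}
holds. Let $R_0:=\{v\in R:\|v-c\|\le\Delta\}$. By (G2),
$w(R_0)\le\sqrt{2\eps}\,w\le\sqrt t\,w/4$. Let $U$ be a maximal subset of
$R\setminus R_0$ with $|\ip{u-c}{v-c}|<\eta$ for all distinct $u,v\in U$. Since
$\eta\le\Delta^2$, the set $R$ is covered by $R_0$ and the sets
$Z\cap C_v^\pm$ with $v\in U$. Hence (G2) gives
$\sqrt{2\ln(2|U|+1)}\ge\sqrt t\,w/2$, and so $L:=\ln|U|\ge tw^2/9$.

By \eqref{eqSlack} and \eqref{eqDepth} with $(a,\sigma)=(y,\sqrt t)$, we have
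$\depth(U)\le3\sqrt t\,w\le9\sqrt L$. Lemma~\ref{lemDepth} now yields
$\sxc(Q)\ge e^{\eta tw^2/9}\ge e^{\eps w^2}$.

\emph{Step 4: the case $\prob(X\in R)<1/2$.} For $v\in S$, let $\mathcal E_v$
be the set of all $z\in\R^d$ for which one of the caps $C_v^\pm$ has a subset
$A$ with
\begin{equation}\label{eqWitness}
 w(A)\ge\sqrt t\,w/4\qquad\text{and}\qquad
 \varphi(z)-\ip zu\le3tw\quad\text{for all }u\in A .
\end{equation}
If $X\in Z\setminus R$ and \eqref{eqSlack} holds, then
$Y_{1-t}\in\mathcal E_X$. This has probability at least $0.4$. By Markov's
inequality, the relative entropy in Lemma~\ref{lemDrift} exceeds
$10\theta^2sw^2$ with probability at most $0.1$. So we can fix a value $(y,v)$
of $(Y_{1-s},X)$ for which it is at most $10\theta^2sw^2$ and for which
$Y_{1-t}\in\mathcal E_v$ has conditional probability at least $1/4$.

For probability measures $\pi,\pi'$ and an event $\mathcal E$, the relative
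entropy of $\pi$ with respect to $\pi'$ is at least
$\pi(\mathcal E)\ln(1/\pi'(\mathcal E))-\ln2$. With $a=a(y,v)$ and
$\sigma:=\sqrt{s-t}$, we get
\begin{equation}\label{eqShift}
 \prob(a+\sigma g\in\mathcal E_v)\ge e^{-41\theta^2sw^2}.
\end{equation}

Write $\ell:=\ell_{a,\sigma}$ and $\lambda:=10\theta\sqrt s\,w$. For integers
$0\le j\le2w$, consider the slices
$S_j^\pm:=\{u\in C_v^\pm:j\le\ell(u)<j+1\}$. By (G1), each of the inequalities
\begin{gather*}
 \varphi(a+\sigma g)\ge\E\varphi(a+\sigma g)-\sigma\lambda,\qquad
 h_S(g)\le w+\lambda,\\
 h_{S_j^\pm}(g)\le w(S_j^\pm)+\lambda\qquad(S_j^\pm\ne\emptyset)
\end{gather*}
fails with probability at most $e^{-50\theta^2sw^2}$. There are $O(w)$ of them.
By \eqref{eqShift}, some value $g_0$ of $g$ satisfies all of them as well as
$z:=a+\sigma g_0\in\mathcal E_v$. Let $A$ be as in \eqref{eqWitness}. Since
$3tw\le\sigma\lambda$, we have
\begin{equation}\label{eqTight}
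 \ip{g_0}u\ge\frac{\varphi(z)-3tw-\ip au}\sigma\ge\ell(u)-2\lambda
 \qquad\text{for all }u\in A .
\end{equation}
In particular, $\ell\le w+3\lambda\le2w$ on $A$, so the slices cover $A$. By
(G2), some slice $S'=S_j^\pm$ satisfies
$w(S')\ge w(S'\cap A)\ge\sqrt t\,w/5\ge\eps w$. As $S'$ meets $A$,
\eqref{eqTight} gives $w(S')\ge h_{S'}(g_0)-\lambda\ge j-3\lambda$. Finally, by
\eqref{eqDepth},
\[
 \depth(S')\le j+1\le w(S')+4\lambda\le(1+200\sqrt\theta)\,w(S')
 =(1+\eps')w(S').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Let $n:=\lfloor\eta^{-2}\rfloor+1$ and $\eps_n:=1$. For $i=n,\dots,1$, let
$\eps_{i-1}$ be the number that Lemma~\ref{lemStep} provides for
$\eps'=\eps_i$. Put $\beta:=\eps_0\cdots\eps_n$ and take
$\gamma\le\beta^3\Delta^2/(2C_0)$. Since $\gamma\le1/2$, (G3) gives
$\ln N\le2C_0w(V)^2/\Delta^2$, and hence $\gamma\ln N\le\beta^3w(V)^2$. If
$w(V)<\beta^{-2}$, then $N$ is bounded in terms of $\Delta$, and
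$\sxc(Q)\ge2\ge N^\gamma$ once $\gamma$ is small enough. So assume
$w(V)\ge\beta^{-2}$ and suppose that $\sxc(Q)<N^\gamma$.

The set $S_0:=V$ satisfies $\depth(S_0)\le w(Q)\le(1+\eps_0)w(S_0)$. Let $i<n$,
and let $S_i\subseteq V$ satisfy $\depth(S_i)\le(1+\eps_i)w(S_i)$ and
$w(S_i)\ge\eps_0\cdots\eps_{i-1}w(V)$. Then $w(S_i)\ge1/\eps_i$ and
$N^\gamma\le\exp(\eps_iw(S_i)^2)$. Thus Lemma~\ref{lemStep} applies and its
first alternative is excluded. It yields a set $S_{i+1}$ with the corresponding
properties and $r(S_{i+1})^2\le r(S_i)^2-\eta^2$. We arrive at
$r(S_n)^2\le1-n\eta^2<0$, a contradiction.
\end{proof}

\begin{rem}
The product of $j$ standard simplices with $n$ vertices each, scaled by
$j^{-1/2}$, has $jn$ facets. Its $n^j$ vertices are unit vectors at pairwise
distance at least $\sqrt{2/j}$. So the best exponent is $O(\Delta^2)$ in
Theorem~\ref{thmMain}. Our proof does not determine its true order.
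\end{rem}

\section{Applications}

\begin{cor}\label{corCodes}
Fix $\rho,\delta>0$, and let $V$ have at least $2^{\rho d}$ points. Assume that
$V\subseteq\ball^d$ has pairwise Euclidean distances at least $\delta$, or that
$V\subseteq\{0,1\}^d$ has pairwise Hamming distances at least $\delta d$. Then
$\sxc(\conv(V))$ and $\xc(\conv(V))$ are both $2^{\Theta(d)}$.
\end{cor}
\begin{proof}
In the first case, apply Theorem~\ref{thmMain} with $\Delta=\delta/3$. The
upper bound follows from $|V|\le(1+2/\delta)^d$. The map
$v\mapsto(2v-\one)/\sqrt d$ reduces the second case to the first.
\end{proof}

\begin{cor}\label{corRandom}
Fix $\beta>0$ and let $N\to\infty$ with $\ln N\le d^{1-\beta}$. With
probability tending to one, the convex hull $P$ of $N$ independent uniform
points of $\{0,1\}^d$ satisfies $\sxc(P)=N^{1-o(1)}$.
\end{cor}
\begin{proof}
Apply the same map. By Hoeffding's inequality, with probability at least
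$1-1/N$ all pairwise inner products have absolute value at most
$\sqrt{6\ln N/d}\le3d^{-\beta/2}$. Since $\ln\ln N\le\ln d$,
Theorem~\ref{thmOrth} eventually applies for every fixed $\eps$.
\end{proof}

\section{Extension complexities of 0/1-polytopes}

Two features of the cube replace the iteration of Section~\ref{secMain}. A few
unwanted vertices can be avoided by passing to a face, as in~\cite{AADK}. In
addition, distant vertices cannot make a nonnegative objective function
negative.

\begin{proof}[Proof of Theorem~\ref{thmZeroOne}]
We choose a small constant $\theta>0$, then $\lambda\ge1$ with
$e^{-\lambda\theta^4}\le\theta/20$, and then a large $C$. Constants in the
$O$-notation do not depend on these choices.

Among all balls containing at least two points of $V$, choose one that
maximizes $h/u^\lambda$, where $u$ is its squared radius and $e^h$ is the
number of its points in $V$. Let $S$ be the set of these points. The center $c$
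lies in $\conv(S)$, and $\delta d/4\le u\le d/4$. Comparison with the
circumball of the cube gives $h\ge\delta^\lambda\ln N$. We may assume
$N^{(\delta/2)^C}>2$, so that $h\ge(2/\delta)^{C-\lambda}\ln2$ is large. By
maximality,
\begin{equation}\label{eqBalls}
 \text{a ball of squared radius $su$ contains at most $e^{hs^\lambda}$ points
 of $V$.}
\end{equation}
Reflect coordinates so that all $c_i\le1/2$. On $\{0,1\}^d$, the function
$q(v):=\|v-c\|^2/u$ agrees with an affine function, and
$\ip\one v\le4uq(v)$. In particular, $\ip\one c\le4u$. Call $v\in V$
\emph{inner} if $q(v)<1-\theta/\lambda$, and \emph{near} if
$q(v)\le1+1/\lambda$. By \eqref{eqBalls}, there are at most
$e^{(1-\theta/2)h}$ inner points and at most $e^{3h}$ near points.

With positive probability, a random sequence of $\lceil2h/\delta\rceil\le h^2$
coordinates distinguishes all points of $S$. Fix such a sequence. For each
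$v\in S$ that is not inner, take the shortest initial segment on which $v$
differs from every inner point. Fixing these coordinates to their values in $v$
defines a face of $\conv(V)$. At most $h^2e^{(1-\theta/2)h}$ faces arise. Hence
some face $P$ has no inner vertex and contains at least $e^{\theta h/3}$ points
of $S$.

For $v\in S$, the points $v'\in S$ with $|\ip{v-c}{v'-c}|\ge\theta^2u$ lie in
two balls of squared radius $(1-\theta^4)u$. By \eqref{eqBalls}, there are at
most $2e^{\theta h/20}$ of them. With $L:=\theta h/4$, a greedy choice gives
$U\subseteq S\cap P$ with $|U|=\lceil e^L\rceil$ and
$|\ip{v-c}{v'-c}|<\theta^2u$ for all distinct $v,v'\in U$.

Let $\pi:\R^d\to\R^n$ select $n:=\lceil hd/(\theta^2u)\rceil$ independent
uniform coordinates. Put $D:=nu/d$, so that $h\le\theta^2D\le2h$. If
$y\in[-1,1]^d$, $\|y\|^2\le4u$ and $0<j\le D$, then Bernstein's inequality gives
\[
 \ip\one{\pi y}=\tfrac nd\ip\one y+O(\sqrt{Dj})
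\]
with probability at least $1-2e^{-j}$. Apply this with $j=4h$ to $c$, to $v-c$
and to the coordinatewise square of $v-c$, for all near $v$. Apply it with
$j=3L$ to the coordinatewise products of $v-c$ and $v'-c$ for $v,v'\in U$. Fix
$\pi$ satisfying all these estimates, and write $y_v:=\pi(v-c)$. Then
$\ip\one{\pi c}=O(D)$, and $\|y_v\|^2=O(D)$ for near $v$. For distinct
$v,v'\in U$,
\[
 \|y_v\|^2\ge D/2\qquad\text{and}\qquad|\ip{y_v}{y_{v'}}|=O(\theta^{3/2}D).
\]

For $z\in\{\pm1\}^n$ put $\ell_z(v):=\ip{\one-z}{y_v}-\frac nd\ip\one{v-c}$. By
Hoeffding's inequality, there is a set $G=-G$ of measure at least $1-e^{-h}$ on
which $|\ip z{y_v}|=O(\theta D)$ for all near $v$. Moreover, $\one-z\ge0$
implies $\ell_z(v)\ge-2\ip\one{\pi c}-4Dq(v)$ for all $v\in V$. Thus there is
an absolute constant $C_2$ such that, for $z\in G$, we have
$|\ell_z(v)|\le C_2\theta D$ if $v$ is near, and $\ell_z(v)\ge-C_2Dq(v)$
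otherwise. Consider
\[
 F_v(z):=\frac{\ell_z(v)+2C_2\lambda D(q(v)-1)+3C_2\theta D}{4C_2\theta D}.
\]
For $z\in G$, this is an affine function of $v$ that is at most $1$ on $U$. It
is nonnegative at near points that are not inner. It is also nonnegative at
points that are not near, because there $2\lambda(q(v)-1)\ge q(v)$. So it is
nonnegative on $P$.

For $v\in U$ let $x_v:=64C_2\theta\,y_v\in[-1,1]^n$. As $G=-G$, we have
$F_v(0)\le1$, and therefore $F_v(x_v/4)\le1-4\|y_v\|^2/D\le-1$. Further,
$\|x_v\|^2=O(L/\theta)$, and $|\ip{x_v}{x_{v'}}|=O(\sqrt\theta\,L)$ for
$v\ne v'$. For small $\theta$, Lemma~\ref{lemCube} applies with
$K=O(1/\theta)$. It gives
\[
 \sxc(\conv(V))\ge\sxc(P)\ge e^{\alpha\theta h/(4\ln K)}-1,
\]
which is at least $N^{(\delta/2)^C}$ for large $C$.
\end{proof}

\section{Polytopes with nearly orthogonal vertices}

To reach the exponent $1$, we work with the factorization itself. For
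matrix-valued functions on the cube, $\|\Phi\|_2^2:=\E\|\Phi(z)\|_F^2$. The
following is the case $\rho=1/2$ of \cite[Lem.~3.3]{KL}.

\begin{lem}[Kothari \& Lin]\label{lemKL}
There is an absolute constant $\kappa\ge1$ such that, for every
$B:\{\pm1\}^n\to\psd^m$ and every integer $p\ge2$, some function $\Phi$ with
values in the real matrices of a fixed size satisfies
$T_{1/2}B=\Phi\Phi^\top$ and
\[
 \sum_I|I|^p\|\hat\Phi(I)\|_F^2\le
 m\,(\kappa p\ln^2p)^p\max_z\|B(z)\|_{\mathrm{op}} .
\]
\end{lem}

We will find a vertex in whose direction $\Phi$ has very low degree. Bessel's
inequality does this, in place of the random restrictions of \cite{LRS,KL}, and
loses only a single factor $m$.

\begin{proof}[Proof of Theorem~\ref{thmOrth}]
Suppose $\sxc(\conv(V))<N^{1-\eps}$. Put $L:=\ln N$ and $t:=3\sqrt L$. After
applying $\iota_{N^2}$, we may assume that $V\subseteq[-1/N,1/N]^n$. By
Hoeffding's inequality, the set $G$ of all $z\in\{\pm1\}^n$ with
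$\max_{v\in V}|\ip zv|\le t$ has measure at least $1-N^{-3}$. Write
\[
 t-\ip zv=\tr(A_vB(z))\qquad(v\in V,\ z\in G)
\]
with factors in $\psd^m$, where $m\le2N^{1-\eps}\le N$, and put $B:=0$ outside
$G$. Restricting to the range of $\E B$ and changing the basis, we may assume
$\E B=I$. Then $\tr A_v\le2t$. Now delete from $G$ all $z$ with
$\tr B(z)>N^4$, and set $B$ to zero there. Afterwards $\E B\preceq I$, and $G$
has measure at least $1-2N^{-3}$.

Apply Lemma~\ref{lemKL} with $p=\lceil10L\rceil$. Let $\Psi$ be the part of
$\Phi$ of degree at most $k:=\lceil e\kappa p\ln^2p\rceil=O(L\ln^2L)$. Then
$\|\Phi-\Psi\|_2^2\le N^5e^{-p}\le N^{-5}$ and
$\E\Psi\Psi^\top\preceq\E\Phi\Phi^\top\preceq I$.

Let $\eta:=(\ln L)^{-20/\eps}$ and $q:=\lceil L/\ln(1/\eta)\rceil$. The Gram
matrix of the tensors $v^{\otimes q}$, $v\in V$, has norm at most
$1+N\eta^q\le2$. Every multilinear $\chi$ of degree at most $k$ satisfies
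$\sum_i\|\partial_i\chi\|_2^2\le k\|\chi\|_2^2$. For the directional
derivatives $\partial_v$, we thus obtain
$\|\partial_v\chi\|_2^2\le k\|\chi\|_2^2$ and
\[
 \sum_{v\in V}\|\partial_v^q\Psi\|_2^2\le
 2\sum_{i_1,\dots,i_q}\|\partial_{i_1}\cdots\partial_{i_q}\Psi\|_2^2\le2k^qm .
\]
Fix $v$ with $\|\partial_v^q\Psi\|_2^2\le4k^qN^{-\eps}$ and put
$\psi:=A_v^{1/2}\Psi$. Then
\begin{equation}\label{eqDeriv}
 \|\partial_v^j\psi\|_2^2\le2tk^j\quad(j\ge0),\qquad
 \|\partial_v^j\psi\|_2^2\le8tk^jN^{-\eps}\quad(j\ge q).
\end{equation}

Consider the translate
$\psi_\tau:=\psi(\cdot+\tau v)=\sum_j\tau^j\partial_v^j\psi/j!$ and its
truncation $\tilde\psi_\tau$ to the terms with $j<q$. Let
$|\tau|\le\tau_0:=\eps L/(10\sqrt k)$. As $e^{\tau_0\sqrt k}=N^{\eps/10}$, the
bounds \eqref{eqDeriv} give $\|\psi_\tau\|_2^2\le2tN^{\eps/5}$ and
\begin{equation}\label{eqA}
 \bigl|\|\tilde\psi_\tau\|_2^2-\|\psi_\tau\|_2^2\bigr|\le8tN^{-3\eps/10}.
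\end{equation}
Expanding $\psi$ at the point $\tau v$ yields
$\E\,\nu_{\tau v}\|\psi\|_F^2
=\sum_I\|\hat\psi_\tau(I)\|_F^2\prod_{i\in I}(1-\tau^2v_i^2)$. Hence
\begin{equation}\label{eqB}
 \bigl|\|\psi_\tau\|_2^2-\E\,\nu_{\tau v}\|\psi\|_F^2\bigr|
 \le k\tau_0^2N^{-2}\|\psi_\tau\|_2^2\le1/N .
\end{equation}

The function $\|A_v^{1/2}\Phi\|_F^2$ is the image under $T_{1/2}$ of the
function that equals $t-\ip zv$ on $G$ and vanishes elsewhere. By
Cauchy--Schwarz, $\xi(z):=\|\psi(z)\|_F^2-t+\ip zv/2$ therefore satisfies
$\|\xi\|_1\le4tN^{-5/2}+2(t+1)N^{-3/2}\le1/N$. It has degree at most $2k$. So
\eqref{eqHyper} with $\sigma^2=\tau_0/\sqrt k$ gives
\begin{equation}\label{eqC}
 \bigl|\E\,\nu_{\tau v}\|\psi\|_F^2-t+\tau/2\bigr|
 \le e^{4\sigma^2k+\tau_0^2/(2\sigma^2)}/N\le N^{\eps/2-1}.
\end{equation}

The polynomial $\tau\mapsto\|\tilde\psi_\tau\|_2^2-t+\tau/2$ has degree at most
$2q$. By \eqref{eqA}--\eqref{eqC}, its absolute value is at most $N^{-\eps/4}$
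on $[-\tau_0,\tau_0]$. At $\tau=4t$, its value is at least $t\ge1$. Chebyshev's
bound on the growth of polynomials outside an interval gives
$N^{\eps/4}\le(8t/\tau_0)^{2q}$. For large $N$ we have
$8t/\tau_0=O(\eps^{-1}\ln L)\le(\ln L)^2$. Taking logarithms, we get
\[
 \eps L/4\le4q\ln\ln L\le\eps L/5+4\ln\ln L,
\]
which is false for large $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AADK} G.~Angulo, S.~Ahmed, S.~S. Dey, and V.~Kaibel,
\emph{Forbidden vertices}, Math. Oper. Res. \textbf{40} (2015).
\bibitem{AH} P.~Austrin and J.~H\aa stad, \emph{Randomly supported
independence and resistance}, SIAM J. Comput. \textbf{40} (2011).
\bibitem{AKW} G.~Averkov, V.~Kaibel, and S.~Weltge, \emph{Maximum semidefinite
and linear extension complexity of families of polytopes}, arXiv:1605.08538.
\bibitem{BKW} A.~S. Bandeira, D.~Kunisky, and A.~S. Wein, \emph{Computational
hardness of certifying bounds on constrained PCA problems}, ITCS 2020.
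\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
inequalities}, Oxford University Press, 2013.
\bibitem{BDP} J.~Bri\"et, D.~Dadush, and S.~Pokutta, \emph{On the existence of
0/1 polytopes with high semidefinite extension complexity}, arXiv:1305.3268.
\bibitem{BR} J.~Brown-Cohen and P.~Raghavendra, \emph{Extended formulation
lower bounds for refuting random CSPs}, arXiv:1911.02911.
\bibitem{El} R.~Eldan, \emph{Gaussian-width gradient complexity, reverse
log-Sobolev inequalities and nonlinear large deviations}, Geom. Funct. Anal.
\textbf{28} (2018).
\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and
R.~de~Wolf, \emph{Exponential lower bounds for polytopes in combinatorial
optimization}, J. ACM \textbf{62} (2015).
\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas, \emph{Lifts of
convex sets and cone factorizations}, Math. Oper. Res. \textbf{38} (2013).
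\bibitem{Ka} N.~Kashyap, \emph{A decomposition theory for binary linear
codes}, arXiv:cs/0611028.
\bibitem{KL} P.~K. Kothari and A.~D. Lin, \emph{Exponential lower bounds on
semidefinite programming relaxations for CSPs}, arXiv:2612.02300.
\bibitem{KSZ} M.~Kwan, L.~Sauermann, and Y.~Zhao, \emph{Extension complexity
of low-dimensional polytopes}, arXiv:2006.08836.
\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer, \emph{Lower bounds on
the size of semidefinite programming relaxations}, STOC 2015.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge
University Press, 2014.
\bibitem{PP} N.~Pelleriti and S.~Pokutta, \emph{Exponential lower bounds for
linear and semidefinite formulations and their approximations via bounded
independence}, arXiv:2612.35578.
\bibitem{Ro} T.~Rothvo\ss, \emph{Some 0/1 polytopes need exponential size
extended formulations}, Math. Program. \textbf{142} (2013).
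\end{thebibliography}
\end{document}
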